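# The Fastest Concentration of Distances for Unconditional or Independent Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—For bounded i.i.d. variables, the relative variance of a fixed Minkowski or fractional distance decreases as $d^{-1/2}$ with the dimension $d$. This paper determines how much faster it can decrease when the norm is arbitrary and the variables may be dependent. The data are assumed log-concave, and either unconditional (invariant under sign changes of the variables) or made of independent variables. For every norm and every fractional norm, the distance between two independent points then has relative variance at least $c/\sqrt{d\ln d}$, with $c$ universal. The usual volume argument gives only $c/d$. The bound is sharp: for uniform data in a cube, the minimum is asymptotic to $1/\sqrt{d\ln d}$, and an explicit norm attains it asymptotically. Matching bounds are given for small distances and for the relative contrast of a finite sample. General log-concave data are not covered.

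**Index Terms**—High-dimensional data, distance concentration, fractional distances, unconditional convex bodies, relative entropy.

## 1 Introduction

Similarity search is informative only when the distances being compared differ from one another. In high dimension they are often nearly equal [2]. François, Wertz, and Verleysen [1] measure this effect by the *relative variance*, the standard deviation of the distance divided by its mean. For i.i.d. variables and a fixed $p$-norm, they find that it decreases as $d^{-1/2}$.

How far can this rate be improved by another norm, or by dependence between the variables? In [1], a distance is written as the norm of $X=Z-Z'$, and the fact that $X$ is a difference plays no further role. If that fact is dropped, the rate can be much faster. The max-norm of one uniform point in a centered cube has relative variance of order $1/d$.

This paper shows that a difference of independent points behaves otherwise. For unconditional log-concave data, and for independent log-concave variables, no norm gains more than a factor of order $\sqrt{\ln d}$ over $d^{-1/2}$. Some norm gains this factor on the cube. The main difficulty is the dependent case. It is handled by contracting the difference one coordinate at a time, in a way that disturbs only the distribution of the signs.

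Section 2 reviews earlier work. Section 3 states the results, and Section 4 gathers the proofs. Section 5 discusses the hypotheses.

## 2 State of the Art

### 2.1 Gauges and Relative Variance

Throughout, $Z$ and $Z'$ are independent vectors in $\mathbb R^d$ with the same density $f$. Their difference $X=Z-Z'$ has density $g$. The letters $c,C$ denote positive universal constants that may change from line to line.

A *gauge* is a Borel function $N:\mathbb R^d\to[0,\infty)$, positive almost everywhere, with $N(tx)=tN(x)$ for $t>0$. All norms and fractional norms are gauges. When $\mathrm EN(X)<\infty$, put

$$RV(N)=\frac{\sqrt{\mathrm{Var}\,N(X)}}{\mathrm EN(X)}.$$

### 2.2 Concentration of $p$-Norms

Aggarwal et al. [3] proposed exponents $p<1$ as a way to reduce concentration. The following result shows that a fixed exponent changes only a constant.

**Theorem 1: François et al. [1], adapted.** *Let the components of $X$ be i.i.d., bounded, and not almost surely zero. For fixed $p>0$,*

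$$\lim_{d\to\infty}\sqrt d\;RV(\|\cdot\|_p)=\frac{\sqrt{\mathrm{Var}\,|X_1|^p}}{p\,\mathrm E|X_1|^p}.$$

Biau and Mason [4] refine these asymptotics. Tyukin et al. [5] give concentration bounds that are uniform in $p$, also for i.i.d. variables. For dependent variables, Alonso-Gutiérrez et al. [6] prove limit theorems for the Euclidean distance between two random points of an $\ell_p$ ball.

### 2.3 Concentration of Arbitrary Norms

Arias-de-Reyna, Ball, and Villa [7] show that two uniform points in the unit ball of a norm are rarely much closer than $\sqrt2$ in that norm. Paouris and Valettas [8] study the variance of general norms under Gaussian and log-concave measures.

For arbitrary norms and dependent log-concave data, the best general lower bound that we know comes from volume. Since $g$ is nonincreasing along rays, a median $M$ of $N(X)$ satisfies

$$\mathbf P[N(X)\le e^{-\epsilon}M]\ge\tfrac12e^{-d\epsilon}.\tag{1}$$

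This gives $RV(N)\ge c/d$.

### 2.4 Estimation of a Scale Parameter

A gauge can be viewed as an estimator of an unknown scale factor. For $n$ i.i.d. observations from a density that vanishes linearly at an endpoint, Woodroofe [9] found the estimation rate $1/\sqrt{n\ln n}$ for a location parameter; see also [10]. That mechanism, and the likelihood arguments associated with it, underlie our extremal example and the independent case. These arguments rely on a product density.

Working on coordinate chords and exploiting random signs are standard for unconditional bodies; see, for instance, Klartag [11]. To our knowledge, the way they are combined below is new.

## 3 Further Theoretical Results

### 3.1 The Data

We assume one of the following hypotheses.

- **(U)** The density $f$ is even in each variable and nonincreasing in each $|z_i|$, and its one-dimensional marginals are log-concave.
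- **(I)** The variables $Z_i$ are independent with log-concave densities, not necessarily symmetric or identical.

Every unconditional log-concave density satisfies (U). This includes the uniform distribution on any convex body that is symmetric about the coordinate hyperplanes.

### 3.2 A Lower Bound for All Distances

Write $D(Y\|X)$ for the relative entropy of the law of $Y$ with respect to that of $X$. The main result says that contracting a difference has a nearly quadratic cost.

**Theorem 2.** *Under (U) or (I), for $0<\epsilon\le1/2$,*

$$D(e^{-\epsilon}X\,\|\,X)\le Cd\,\epsilon^2\ln(1/\epsilon).$$

No norm appears in this statement, so it applies to all of them.

**Theorem 3.** *Assume (U) or (I), with $d\ge2$. Let $N$ be a gauge and $M$ a median of $N(X)$. For $0<\epsilon\le1/2$,*

$$\mathbf P[N(X)\le e^{-\epsilon}M]\ge\tfrac14\exp\big(-Cd\,\epsilon^2\ln(1/\epsilon)\big).\tag{2}$$

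*If $\mathrm EN(X)<\infty$, then*

$$RV(N)\ge\frac{c}{\sqrt{d\ln d}}.\tag{3}$$

The gauge may depend on $d$ and on $f$. It may also be $x\mapsto\|Ax\|$ for a nonzero matrix $A$ with any number of rows. The bounds therefore hold for linear images of such data, whatever their embedding dimension.

Theorem 2 rests on two lemmas about a rectangle. Let $(U,V)$ be uniform on $R=[-a,a]\times[-b,b]$, and put

$$\ell=a+b,\qquad \kappa=\frac{\ell}{\min(a,b)},\qquad \rho(u,v)=\ell-|u|-|v|.$$

A function is *doubly odd* if it is odd in $u$ and odd in $v$. Inside expectations, functions on $R$ are evaluated at $(U,V)$.

**Lemma 1.** *Let $\delta>0$ and $\chi=\min(1,\rho/\delta)$. There is a doubly odd $\Phi$ on $R$ with*

$$|\Phi|\le82\Big(\kappa+\frac{\ell}{\rho+\delta}\Big)$$

*such that, for every $C^1$ function $F$,*

$$\mathrm E[\chi\cdot(U+V)F'(U+V)]=\mathrm E[\Phi\, F(U+V)].$$

**Lemma 2.** *Let $0<\epsilon\le1/2$. There are $\chi:R\to[0,1]$ and a doubly odd $\Psi:R\to[-1,1]$, jointly Borel in $(a,b,u,v)$, such that, for every bounded Borel $F$,*

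$$\mathrm E[(1+\Psi)F(U+V)]=\mathrm E\big[\chi F(e^{-\epsilon}(U+V))+(1-\chi)F(U+V)\big].\tag{4}$$

*Moreover,*

$$\mathrm E(1-\chi)\le C\epsilon^2\kappa+\mathbf 1_{\{400\epsilon\kappa>1\}},\tag{5}$$

$$\mathrm E\Psi^2\le C\epsilon^2\big(\min(\kappa,1/\epsilon)^2+\kappa\ln(1/\epsilon)\big).\tag{6}$$

Multiplying the density by $1+\Psi$ leaves the law of $(|U|,|V|)$ unchanged. Lemma 2 thus contracts the sum, outside an exceptional event, by biasing the signs alone.

### 3.3 The Most Concentrated Norm on the Cube

Let $\psi(r)=r/(1-r)$ for $0\le r<1$, and $\psi(r)=\infty$ for $r\ge1$. Define

$$N_*(x)=\inf\Big\{t>0:\ \sum_{i=1}^d\psi(|x_i|/t)\le d\Big\}.$$

Since $\psi$ is convex and increasing with $\psi(0)=0$, this is an Orlicz norm.

**Theorem 4.** *Let $Z$ be uniform on $[0,1]^d$. For $0<\epsilon\le1/2$,*

$$\mathbf P[\,|\ln N_*(X)|\ge\epsilon\,]\le2\exp\big(-cd\,\epsilon^2\ln(1/\epsilon)\big).\tag{7}$$

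*As $d\to\infty$, with the infimum taken over all gauges of finite mean,*

$$RV(N_*)\sim\inf_N RV(N)\sim\frac1{\sqrt{d\ln d}}.$$

The logarithm in Theorem 3 is therefore necessary. By Theorem 1, $N_*$ concentrates faster than every fixed $p$-norm.

### 3.4 The Finite Sample

Draw $n$ independent points from $f$. Let $N_{\max}$ and $N_{\min}$ be the extreme values of $N(Z^{(j)}-Z^{(k)})$ over $j<k$. Define the relative contrast of the pairwise distances, and a reference rate, by

$$RC(N)=\frac{N_{\max}-N_{\min}}{N_{\min}},\qquad r_{n,d}=\sqrt{\frac{\ln n}{d\,\ln(ed/\ln n)}}.$$

**Proposition 1.** *Let $n\ge4$ and $\ln n\le d$.*

1. *Under (U) or (I), each gauge satisfies $RC(N)\ge c\,r_{n,d}$ with probability at least $1-2e^{-c\sqrt n}$.*
2. *For uniform data in the cube and $\ln n\le cd$, we have $RC(N_*)\le C\,r_{n,d}$ with probability at least $1-1/n$.*

In comparison, (1) guarantees a contrast of order only $(\ln n)/d$.

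## 4 Proofs

### 4.1 Proof of Theorem 2

#### 4.1.1 Proof of Lemma 1

Let $G$ be the doubly odd part of $F(u+v)$:

$$G(u,v)=\tfrac14\big[F(u+v)-F(u-v)-F(v-u)+F(-u-v)\big].$$

Integration by parts in $u$ gives

$$\mathrm E[\chi VF'(U+V)]=\frac1{ab}\int_0^bv\,\chi(a,v)G(a,v)\,dv-\mathrm E[V(\partial_u\chi)F(U+V)].\tag{8}$$

The first term lives on a side of $R$. We move it into the interior.

Since $G$ is a function of $u+v$ plus a function of $u-v$, it obeys the parallelogram identity of the wave equation:

$$G(a,v)=G(a-h,v+h)+G(a-h,v-h)-G(a-2h,v).\tag{9}$$

For $0\le v<b$ and $0\le h\le m(v):=\min(a,b-v)$, the three points on the right lie in $R$. Average (9) over these $h$. The integral in (8) becomes a sum of three integrals in $(v,h)$, each with weight

$$w(v)=\frac{v\,\chi(a,v)}{m(v)}\le\kappa+\frac{\ell}{\max(b-v,\delta)}.$$

At each of the three points, $\rho\le b-v+2h\le3(b-v)$. Hence $w\le\kappa+4\ell/(\rho+\delta)$ there.

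The three maps from $(v,h)$ to these points are affine and injective, with absolute Jacobians $1,1,2$. After these changes of variables, the first term of (8) equals $4\mathrm E[G\phi]$. Here $\phi$ does not depend on $F$, and

$$|\phi|\le\frac52\Big(\kappa+\frac{4\ell}{\rho+\delta}\Big).$$

Let $\phi^\circ$ be the doubly odd part of $\phi$. Then $\mathrm E[G\phi]=\mathrm E[\phi^\circ F(U+V)]$. Since $\rho$ is even in each variable, $\phi^\circ$ obeys the same bound as $\phi$.

Exchanging the two variables treats $\mathrm E[\chi UF'(U+V)]$ and produces a second function $\tilde\phi^\circ$. Set

$$\Phi=4\phi^\circ+4\tilde\phi^\circ-v\,\partial_u\chi-u\,\partial_v\chi.$$

This function is doubly odd. Its last two terms together are bounded by $(\ell/\delta)\mathbf 1_{\{\rho<\delta\}}\le2\ell/(\rho+\delta)$. Thus $|\Phi|\le20\kappa+82\ell/(\rho+\delta)$. □

#### 4.1.2 Proof of Lemma 2

If $400\epsilon\kappa>1$, take $\chi=\Psi=0$.

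Otherwise $\epsilon\le1/800$, because $\kappa\ge2$. Apply Lemma 1 with $\delta=400\epsilon\ell$, extend $\Phi$ by zero outside $R$, and put

$$\Psi(u,v)=-\int_0^\epsilon e^{2t}\,\Phi(e^tu,e^tv)\,dt.$$

This function is doubly odd, and the construction is Borel in all parameters. For $F\in C^1$, apply Lemma 1 to $x\mapsto F(e^{-t}x)$ and integrate in $t$:

$$\begin{aligned}\mathrm E\big[\chi\,\big(F(e^{-\epsilon}(U+V))-F(U+V)\big)\big]&=-\int_0^\epsilon\mathrm E[\Phi\, F(e^{-t}(U+V))]\,dt\\&=\mathrm E[\Psi F(U+V)].\end{aligned}$$

This is (4). As an identity between finite measures, it extends to bounded Borel $F$.

If $0\le t\le\epsilon$ and $(e^tu,e^tv)\in R$, then $\rho(e^tu,e^tv)\ge\rho(u,v)-\epsilon\ell$. Therefore,

$$|\Psi|\le200\,\epsilon\Big(\kappa+\frac{\ell}{\rho+\delta}\Big)\le1.$$

The variable $\rho=(a-|U|)+(b-|V|)$ has density at most $r/(ab)$ at $r\in[0,\ell]$. Also $\ell^2/(ab)\le2\kappa$. Consequently,

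$$\mathrm E(1-\chi)\le\frac{\delta^2}{2ab}\le C\epsilon^2\kappa,\qquad \mathrm E\frac{\ell^2}{(\rho+\delta)^2}\le2\kappa\ln\Big(1+\frac\ell\delta\Big)\le2\kappa\ln\frac1\epsilon.$$

These estimates give (5) and (6). □

#### 4.1.3 Proof of Theorem 2 under (U)

Since $Z'$ is symmetric, we may take $X=Z+Z'$.

**Step 1: Chord lengths.** Add a variable $T$ so that $(Z,T)$ is uniform on $\{(z,t):0<t<f(z)\}$. Let $(Z',T')$ be an independent copy.

Given $T$ and $(Z_j)_{j\ne i}$, the variable $Z_i$ is uniform on an interval $[-a_i,a_i]$. Its half-length depends only on $T$ and $(|Z_j|)_{j\ne i}$. Define $b_i$ in the same way from $(Z',T')$, and put $\kappa_i=(a_i+b_i)/\min(a_i,b_i)$. We claim that

$$\mathbf P[\kappa_i>t]\le C/t^2\qquad(t>0).\tag{10}$$

The density of $Z_i$ is $f_i(x)=\mathrm E[\mathbf 1_{\{a_i>|x|\}}/(2a_i)]$. Rescaling the variable does not change $\kappa_i$, so assume $f_i(0)=1$.

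By log-concavity, $f_i(x)-e^{-2x}$ can change sign on $(0,\infty)$ only from positive to negative. Both functions have the same integral there. Thus $\mathrm EZ_i^2\le1/2$ and $\mathrm Ea_i^2\le3/2$.

Write $f_i(1/4)=e^{-\gamma}$. Log-concavity gives $f_i(x)\le e^{-4\gamma x}$ for $x\ge1/4$. Since $\int_0^\infty f_i=1/2$, this forces $\gamma\le1$. Hence $f_i(x)\ge e^{-4x}$ on $[0,1/4]$, and $1-f_i(x)\le4x$ for all $x\ge0$. It follows that

$$\mathbf P[a_i\le x]\le2x\,(1-f_i(x))\le8x^2.$$

Since $a_i$ and $b_i$ are i.i.d., $\mathbf P[a_i/b_i>t]\le8\,\mathrm Ea_i^2/t^2\le12/t^2$. This proves (10).

Let $\chi_i,\Psi_i$ be the functions of Lemma 2 for $(a_i,b_i)$, evaluated at $(Z_i,Z_i')$. By (10), $\mathrm E\kappa_i\le C$ and $\mathrm E\min(\kappa_i,1/\epsilon)^2\le C\ln(1/\epsilon)$. Thus (5) and (6) give

$$\mathrm E(1-\chi_i)\le C\epsilon^2,\qquad\mathrm E\Psi_i^2\le C\epsilon^2\ln(1/\epsilon).\tag{11}$$

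**Step 2: A sweep through the coordinates.** Split the state $(Z,T,Z',T')$ into its *modulus*

$$W=\big((|Z_j|)_j,\ T,\ (|Z_j'|)_j,\ T'\big)$$

and its sign pairs $s_j=(\operatorname{sgn}Z_j,\operatorname{sgn}Z'_j)$. Initially, the $s_j$ are independent, uniform on four values, and independent of the modulus $W_0$.

For $i=1,\dots,d$ in turn, compute $a_i,b_i$ from the current modulus and take $\chi,\Psi$ from Lemma 2. Then do the following.

1. Set $B_i=1$ with probability $1-\chi(Z_i,Z'_i)$, and $B_i=0$ otherwise.
2. Set $Y_i=X_i$ if $B_i=1$, and $Y_i=e^{-\epsilon}X_i$ otherwise.
3. Replace $(Z_i,Z'_i)$ by a draw from the density $(1+\Psi)/(4a_ib_i)$, conditioned on having sum $Y_i$.

The $i$th pair is untouched before stage $i$, so its sum at that time is the original $X_i$. Let $W_i$ be the modulus after stage $i$, and $\tilde s_i$ the new sign pair.

We show by induction that $W_i$ has the law of $W_0$. Earlier stages never use $s_i$, so $(W_{i-1},s_i)$ has the law of $(W_0,s_i)$. Condition on the components of $W_{i-1}$ other than $|Z_i|$ and $|Z'_i|$, but not on the earlier signs. The $i$th pair is then uniform on its rectangle.

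By (4), $Y_i$ has the law of the sum under the density $(1+\Psi)/(4a_ib_i)$. The new pair therefore has exactly this density. Since $\Psi$ is doubly odd, the absolute values of the new pair remain uniform. This completes the induction.

In particular, (11) applies at every stage, and $|B|=\sum_iB_i$ satisfies

$$\mathrm E|B|\le Cd\epsilon^2.\tag{12}$$

Given $W_i$, the four values of $\tilde s_i$ have probabilities $(1\pm\Psi)/4$. Bounding relative entropy by the chi-square divergence gives, for the Shannon entropy $H$,

$$H(\tilde s_i\mid W_i)\ge\ln4-\mathrm E\Psi_i^2.$$

The pair $(\tilde s_i,W_i)$ is produced from $W_{i-1}$ using only $s_i$ and fresh randomness. Given $W_{i-1}$, it is thus independent of $\tilde s_{<i}$. The chain rule and data processing give

$$\begin{aligned}H(\tilde s_{\le i}\mid W_i)&=H(\tilde s_i\mid W_i)+H(\tilde s_{<i}\mid\tilde s_i,W_i)\\&\ge\ln4-\mathrm E\Psi_i^2+H(\tilde s_{<i}\mid W_{i-1}).\end{aligned}$$

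The final and initial moduli have the same law. The relative entropy of the final state with respect to the initial one is therefore $d\ln4-H(\tilde s_{\le d}\mid W_d)$. Adding the two vectors of the state yields $Y$ at the end and $X$ at the start. Hence

$$D(Y\|X)\le\sum_i\mathrm E\Psi_i^2\le Cd\epsilon^2\ln(1/\epsilon).\tag{13}$$

**Step 3: The exceptional coordinates.** For $\beta\in\{0,1\}^d$, let $L_\beta$ multiply by $e^{-\epsilon}$ the coordinates with $\beta_i=1$. Then $e^{-\epsilon}X=L_BY$.

A convolution of even unimodal functions on the line is even and unimodal. Applying this in each variable shows that $g=f*f$ is nonincreasing in each $|x_i|$. Thus $g(L_\beta y)\ge g(y)$.

Let $q(y,\beta)$ be the joint density of $(Y,B)$. It is at most the density $q(y)$ of $Y$. The joint density of $(e^{-\epsilon}X,B)$ at $(L_\beta y,\beta)$ is $e^{\epsilon|\beta|}q(y,\beta)$. Compare this law with $g\otimes\nu$, where $\nu$ is the law of $d$ independent Bernoulli variables of parameter $\epsilon^2$. Data processing gives

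$$\begin{aligned}D(e^{-\epsilon}X\|X)&\le\mathrm E\ln\frac{e^{\epsilon|B|}\,q(Y,B)}{g(L_BY)\,\nu(B)}\\&\le D(Y\|X)+\big(\epsilon+2\ln(1/\epsilon)\big)\mathrm E|B|+2d\epsilon^2.\end{aligned}$$

Now use (12) and (13). □

#### 4.1.4 Proof of Theorem 2 under (I)

Relative entropy adds over independent coordinates, so let $d=1$. After an affine change, assume $\max f=f(0)=1$.

Introduce $T,T'$ as above. Given these, $Z$ and $Z'$ are uniform on intervals containing $0$, with half-lengths $a=a(T)$ and $b=a(T')$. The density of $T$ is $2a(t)$ on $(0,1)$, so $\mathrm E(1/a)=2$. We have $a(1/e)\le e/2$, and log-concavity gives $a(t)\le(e/2)\max(1,\ln(1/t))$. Hence $\mathrm Ea\le C$ and $\mathrm E[(a+b)^2/(ab)]\le C$.

The conditional density $\tilde g$ of $X$ vanishes for $|x|>2(a+b)$ and has Lipschitz constant $1/(4ab)$. The latter fact gives $\mathbf P[X>x\mid T,T']\ge2ab\,\tilde g(x)^2$. By the Cauchy–Schwarz inequality,

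$$x\,g(x)\le C\sqrt{\mathbf P[X>x]}\qquad(x>0).\tag{14}$$

Let $\Lambda=\ln|X|$ have density $k=e^{-\varphi}$ and tail $\tau(y)=\mathbf P[\Lambda>y]$. Then (14) reads $k\le C\sqrt\tau$.

Since $g$ is even and log-concave, $\varphi$ is convex. Its right derivative $S$ is nondecreasing and at least $-1$. The density $k$ tends to zero at both ends of its support, so $k(y)=\mathrm E[S(\Lambda)\mathbf 1_{\{\Lambda>y\}}]$ and $\mathrm ES(\Lambda)=0$. In particular, $S\tau\le k\le C\sqrt\tau$, whence $\tau\le C/(2+S)^2$. Furthermore,

$$\begin{aligned}D(e^{-\epsilon}X\|X)&=\mathrm E[\varphi(\Lambda-\epsilon)-\varphi(\Lambda)]=\int_0^\epsilon\mathrm E[S(\Lambda)-S(\Lambda-t)]\,dt\\&\le\epsilon\int_{-1}^\infty\mathbf P[S(\Lambda-\epsilon)\le s<S(\Lambda)]\,ds.\end{aligned}$$

The last event confines $\Lambda$ to an interval of length $\epsilon$ inside $\{S>s\}$. The bounds on $\tau$ and $k$ show that its probability is at most

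$$C\min\Big(\frac1{(2+s)^2},\ \frac\epsilon{2+s}\Big).$$

The integral of this expression is at most $C\epsilon\ln(1/\epsilon)$. □

### 4.2 Proof of Theorem 3

Write $\Delta=D(e^{-\epsilon}X\|X)$. The set $A=\{N\le e^{-\epsilon}M\}$ contains $e^{-\epsilon}X$ with probability at least $1/2$. Data processing applied to its indicator gives

$$\Delta\ge\tfrac12\ln\frac1{\mathbf P[X\in A]}-\ln2.$$

With Theorem 2, this proves (2).

For (3), normalize $\mathrm EN(X)=1$. Take $\epsilon=c/\sqrt{d\ln d}$ with $c$ so small that $\Delta\le1/2$. Pinsker's inequality, applied to the set $\{N\le e^{-\epsilon/2}\}$, gives

$$\mathbf P[e^{-\epsilon/2}<N(X)\le e^{\epsilon/2}]\le\sqrt{\Delta/2}\le\tfrac12.$$

Thus $\mathrm{Var}\,N(X)\ge\frac12(1-e^{-\epsilon/2})^2$. □

### 4.3 Proof of Theorem 4

**Step 1: Tails.** The vector $e^sX$ has density

$$g_s(x)=\prod_ie^{-s}(1-e^{-s}|x_i|)_+.$$

Where this is positive, $\partial_s\ln g_s(x)=\sum_i\psi(e^{-s}|x_i|)-d$. Thus $g_s(x)$ is nondecreasing in $s$ up to $\ln N_*(x)$, and nonincreasing afterward. In statistical terms, $N_*$ is the maximum likelihood estimator of scale.

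For $s>0$, the event $\pm\ln N_*(X)\ge s$ therefore implies $g_{\pm s}(X)\ge g_0(X)$. Markov's inequality gives

$$\mathbf P[\,|\ln N_*(X)|\ge s\,]\le2\alpha(s)^d,\qquad\alpha(s)=\int_0^\infty\sqrt{q_0q_s},\tag{15}$$

where $q_s(r)=2e^{-s}(1-e^{-s}r)_+$.

For $r=1-u$ with $s\le u\le1/4$,

$$q_s-q_0=2(1-e^{-s})\big(r(1+e^{-s})-1\big)\ge cs,\qquad q_s+q_0\le6u.$$

Hence, for $s<1/4$,

$$1-\alpha(s)\ge\frac14\int\frac{(q_s-q_0)^2}{q_s+q_0}\ge cs^2\ln\frac1{4s}.$$

Also, $\alpha$ is continuous, less than $1$ for $s>0$, and at most $2e^{-s/2}$. It follows that $\alpha(s)\le\exp(-cs^2\ln(1/s))$ for $s\le1/2$, and $\alpha(s)\le e^{-cs}$ for $s\ge1/2$. The first bound proves (7).

Put $\lambda=\sqrt{d\ln d}$. For large $d$, (15) gives $\mathbf P[\lambda|\ln N_*(X)|\ge y]\le2e^{-cy}$ when $1\le y\le\lambda/2$. To see this, treat $y\le d^{1/4}$ and $y>d^{1/4}$ separately. Together with the bound $2e^{-cds}$ for $s\ge1/2$, this shows that $\lambda(N_*(X)-1)$ has bounded fourth moments for large $d$.

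**Step 2: The variance of $N_*$.** The variables $u_i=1-|X_i|$ have density $2u$ on $[0,1]$. Let $\gamma=d^{-1/2}(\ln d)^{-1/4}$. With probability at least $1-d\gamma^2\to1$, all the $u_i$ are at least $\gamma$. Set

$$\xi_i=(1/u_i-2)\mathbf 1_{\{u_i\ge\gamma\}},\qquad\zeta_i=(1-u_i)u_i^{-2}\mathbf 1_{\{u_i\ge\gamma\}}.$$

Direct integration gives

$$\mathrm E\xi_i=O(\gamma),\qquad\mathrm{Var}\,\xi_i\sim\ln d,\qquad\mathrm E\zeta_i\sim\ln d,\qquad\mathrm E\zeta_i^2\le\gamma^{-2}.$$

Both $d\gamma$ and $1/\gamma$ are $o(\lambda)$. Lindeberg's theorem shows that $\sum_i\xi_i/\lambda$ tends in law to a standard Gaussian. Chebyshev's inequality shows that $\sum_i\zeta_i/\lambda^2\to1$ in probability.

Fix $y\in\mathbb R$ and put $\eta=y/\lambda=o(\gamma)$. When all $u_i\ge\gamma$,

$$\sum_i\psi\Big(\frac{|X_i|}{1+\eta}\Big)-d=\sum_i\Big(\frac{1-u_i}{u_i+\eta}-1\Big)=\sum_i\xi_i-(1+o(1))\,\eta\sum_i\zeta_i.$$

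The left side is nonpositive exactly when $N_*(X)\le1+\eta$. Thus $\lambda(N_*(X)-1)$ tends in law to a standard Gaussian. The fourth-moment bound then yields $\lambda\,RV(N_*)\to1$.

**Step 3: Optimality of the constant.** We use a truncated Cramér–Rao argument. Let $N$ be a gauge with $\mathrm EN(X)=1$ and standard deviation $\sigma$. Theorem 3 gives $\sigma>0$, and we may assume $\sigma\le2/\lambda$.

Fix $K>1$ and let $F$ be $N-1$ clipped to $[-K\sigma,K\sigma]$. Near $s=0$, the density $g_s$ is Lipschitz in $s$ and has bounded support. Therefore,

$$\frac d{ds}\mathrm EF(e^sX)\Big|_{s=0}=\mathrm E[F(X)S],\qquad S=\sum_i(1/u_i-2).$$

The function $F(e^sx)$ is nondecreasing in $s$. By Fatou's lemma and Chebyshev's inequality, the derivative is at least $(1-K\sigma)(1-K^{-2})$.

Put $S_1=\sum_i(\xi_i-\mathrm E\xi_i)$. Then $\mathrm ES_1^2\sim\lambda^2$ and $\mathrm E|S-S_1|\le4d\gamma=o(\lambda)$. Since $\mathrm EF(X)^2\le\sigma^2$ and $|F|\le K\sigma$,

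$$(1-K\sigma)(1-K^{-2})\le(1+o(1))\,\sigma\lambda,$$

uniformly in $N$. Let $d\to\infty$, and then $K\to\infty$. □

### 4.4 Proof of Proposition 1

**Part 1.** Take $\epsilon=c\,r_{n,d}$ with $c<1/2$. Then

$$d\epsilon^2\ln(1/\epsilon)\le c^2(1+\ln(1/c))\ln n.$$

For small $c$, the probability in (2) is at least $1/(4\sqrt n)$.

Form $m=\lfloor n/2\rfloor$ disjoint pairs. Their distances are independent. Except with probability $2^{-m}+e^{-m/(4\sqrt n)}$, one of them is at least $M$ and another is at most $e^{-\epsilon}M$. In that case $RC(N)\ge\epsilon$.

**Part 2.** Take $\epsilon=K r_{n,d}$ with $K$ a large constant. If $(\ln n)/d$ is small enough, then $\epsilon\le1/2$ and $d\epsilon^2\ln(1/\epsilon)\ge(K^2/4)\ln n$. By (7), each distance leaves $[e^{-\epsilon},e^\epsilon]$ with probability at most $2n^{-3}$. A union bound gives $RC(N_*)\le e^{2\epsilon}-1\le4\epsilon$ with probability at least $1-1/n$. □

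## 5 About the Hypotheses

### 5.1 One Point or Two

Theorem 3 needs the difference of two points. If $Z$ is uniform on $[-1,1]^d$, it satisfies both (U) and (I). Yet $\mathbf P[\|Z\|_\infty\le t]=t^d$ on $[0,1]$, so $\|Z\|_\infty$ has relative variance $1/\sqrt{d(d+2)}$.

### 5.2 The Shape of the Density

Independence and symmetry alone do not suffice. Take i.i.d. variables with density proportional to $(1-z^2)^{\alpha-1}$ on $(-1,1)$, where $0<\alpha<1$. Then $\mathbf P[2-|X_1|\le t]\ge c_\alpha t^{2\alpha}$ for $0<t\le2$, so

$$\mathbf P[2-\|X\|_\infty>t]\le\exp(-c_\alpha d\,t^{2\alpha}).$$

It follows that $RV(\|\cdot\|_\infty)=O(d^{-1/(2\alpha)})$, which violates (3).

### 5.3 General Log-Concave Data

Under (U), the signs carry the whole perturbation without affecting any chord. A general convex body has no such signs, and the proof does not extend to it. Whether Theorem 2 holds for every log-concave density is left open.

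## 6 Conclusions

For unconditional log-concave data, and for independent log-concave variables:

- no norm or fractional norm brings the relative variance of distances below order $1/\sqrt{d\ln d}$;
- an explicit norm reaches this order on the cube, where the optimal asymptotic constant is $1$;
- the smallest possible relative contrast among $n$ sampled points has order $r_{n,d}$, for large $n\le e^{cd}$.

Within these classes, the rate $d^{-1/2}$ found in [1] can be improved by a factor of order $\sqrt{\ln d}$, and by no more.

## References

[1] D. François, V. Wertz, and M. Verleysen, "The Concentration of Fractional Distances," *IEEE Trans. Knowledge and Data Eng.*, vol. 19, no. 7, pp. 873-886, 2007.

[2] K. Beyer, J. Goldstein, R. Ramakrishnan, and U. Shaft, "When Is 'Nearest Neighbor' Meaningful?" *Proc. Int'l Conf. Database Theory*, pp. 217-235, 1999.

[3] C.C. Aggarwal, A. Hinneburg, and D.A. Keim, "On the Surprising Behavior of Distance Metrics in High Dimensional Spaces," *Proc. Int'l Conf. Database Theory*, pp. 420-434, 2001.

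[4] G. Biau and D.M. Mason, "High-Dimensional $p$-Norms," arXiv:1311.0587.

[5] I.Y. Tyukin, B. Grechuk, E.M. Mirkes, and A.N. Gorban, "When Fractional Quasi $p$-Norms Concentrate," arXiv:2505.19635.

[6] D. Alonso-Gutiérrez, J. Martín Goñi, and J. Prochno, "Limit Theorems for the Distance between Two Random Points in $\ell_p^n$-Balls," arXiv:2512.24367.

[7] J. Arias-de-Reyna, K. Ball, and R. Villa, "Concentration of the Distances in Finite Dimensional Normed Spaces," *Mathematika*, vol. 45, pp. 245-252, 1998.

[8] G. Paouris and P. Valettas, "Variance Estimates and Almost Euclidean Structure," arXiv:1703.10244.

[9] M. Woodroofe, "Maximum Likelihood Estimation of a Translation Parameter of a Truncated Distribution," *Ann. Math. Statistics*, vol. 43, pp. 113-122, 1972.

[10] I.A. Ibragimov and R.Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[11] B. Klartag, "A Berry-Esseen Type Inequality for Convex Bodies with an Unconditional Basis," *Probability Theory and Related Fields*, vol. 145, pp. 1-33, 2009.
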